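# The Runtime Price of Feasibly Iterated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Case, Kötzing and Paddock learn functions by iterating a polynomial time oracle machine, with the iterations feasibly counted down from an ordinal notation. They obtain a strict hierarchy, bound the total runtime at level $\omega\cdot n$ by a stack of $n$ exponentials, and regard infeasibility as the price of the hierarchy. We determine this price, measuring runtime on the functions to be learned.

Below $\omega^2$ there is none: each level $\omega\cdot n$ is needed for a class that is learned there in second-order polynomial total time. The number of limit ordinal jumps that a runtime bound requires, up to a polynomial, is its nesting height minus one.

From $\omega^2$ on the price cannot be avoided. In every feasible notation system covering the ordinals below $\omega^{\omega^\omega}$, learning times exceed each multiply recursive bound. For targets with $|f(x)|\le |x|+n$ this lower bound is optimal, even among systems reaching arbitrarily large constructive ordinals. Furthermore, an r.e. class is learnable in all sufficiently long systems iff it is learnable in multiply recursive time. Consequently, every constructive level has a single witness class valid in all systems, but the witness can be r.e. exactly when the level is below $\omega^{\omega^\omega}$.

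## 1 Introduction and Motivation

In the model of Case, Kötzing and Paddock [CKP07], a learner queries a target function $f$ in a succession of trials. Trial $t$ takes time polynomial in $t$ and in the length function $|f|$. Following the idea of Freivalds and Smith [FS93], each trial also lowers an ordinal counter, and the learner gives its answer when the counter reaches $0$. Counting down from $\omega$ amounts to announcing the number of trials in advance. Counting down from $\omega\cdot n$ permits $n$ such announcements, one after the other. The ordinals are written in a *feasible system of notations*, in which order, sum and product are computable in polynomial time.

Within each system, learning power grows at every limit ordinal [CKP07, Theorem 17]. Level $\omega\cdot n$ costs at most $n$ stacked exponentials of total time, and some classes at that level cost this much [CKP07, Theorems 20 and 21]. The authors conclude that their hierarchies are paid for with infeasibility. This leaves two questions. Must a class that needs many jumps be slow to learn? And how far do the runtime lower bounds continue beyond the levels $\omega\cdot n$, given that the system of notations is arbitrary?

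In Section 3 we study how long feasible notations can be. In Section 4, Theorem 9 gives, for each constructive $\alpha$, one class whose level is $\omega\cdot\alpha$ in every system with a notation for that ordinal. The separating classes of [CKP07] store notations in their function values, and so depend on the system.

Section 5 answers the first question. By Theorem 11, a runtime bound in which $|f|$ and exponentiation are nested $n+1$ deep can always be met with $n$ jumps. For each such bound, taken up to a polynomial, $n$ jumps are necessary. In particular, *the levels of the classes learnable in polynomial total time are exactly $0,\omega,\omega\cdot2,\dots$* (Corollary 12). Here the time bound is required only on the class being learned. That restriction is necessary, since a learner that is polynomial on all functions is already at level $0$.

Section 6 answers the second question. Theorems 15 and 16 give matching runtime bounds, up to finitely many jumps, at all levels below $\omega^{\omega^\omega}$. The lower bounds hold in every system and exhaust the multiply recursive functions. Theorem 18 shows that, on targets with $|f(x)|\le|x|+n$, *they cannot be pushed further*, however large the constructive ordinal. Theorem 19 characterizes the r.e. classes that are learnable regardless of the system. It follows that r.e. witnesses for Theorem 9 exist exactly for $\alpha<\omega^{\omega^\omega}$ (Corollary 20).

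The earlier result closest to Section 5 is due to Kawamura and Steinberg [KS17, Theorem 2.19]. They exhibit a partial functional that runs in polynomial time on its domain and has no total polynomial time extension. We use their idea that a long function value can pay for an exhaustive search. A single such search computes their functional, whereas we need, and count exactly, arbitrarily many. The question of how ordinal bounded learning depends on the notation system was raised by Ambainis [Amb95], for mind changes and without time bounds. Our transfinite runtime bounds use controlled descending sequences as in [BCW94, Sch14]. Our notation systems refine the padding and normal form constructions of [CKP07, Section 3]. Delaying new elements until a search succeeds is familiar from the study of primitive recursive structures [KMN17].

## 2 Mathematical Preliminaries

Natural numbers are identified with dyadic strings, and $|x|$ is the length of $x$, with the empty string counted as having length $1$. Thus, for $n\ge1$, we have $|x|\le n$ iff $x\le 2^{n+1}-2$, and $|2^n|=n$. For $n\ge2$, also $|2^n\pm1|=n$. Tuples are coded by concatenating self-delimiting codes of their entries. We put $E_0(y)=y$ and $E_{i+1}(y)=2^{E_i(y)}$.

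For $f:\mathbb N\to\mathbb N$, let $|f|(n)=\max\{|f(x)| : |x|\le n\}$. If $f$ is bounded, let $\|f\|=\max_x|f(x)|$. By $f[x\mapsto v]$ we denote $f$ with its value at $x$ changed to $v$. A *class* is a set of total computable functions. It is *r.e.* iff it equals $\{f_0,f_1,\dots\}$ with $f_i(x)$ computable from $i$ and $x$.

An oracle Turing machine (OTM) is charged $|f(x)|$ steps for the query $x$. *Second-order polynomials* are built from constants and number variables by $+$, $\cdot$ and a function variable $g$. A functional is *basic feasible* iff some OTM computes it, on all inputs, within a second-order polynomial of the input lengths [KC96]. Programs are taken from the system of [RC94], which has a linear time s-m-n function [RC94, Theorem 4.7(b)].

**Definition 1.** A *system* $S$ assigns distinct numbers $[\beta]_S$ to the ordinals $\beta$ below some infinite ordinal $o(S)$ closed under $+$ and $\cdot$. The following must be computable in polynomial time:

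(a) the set of notations and their order;

(b) ordinal sum and product on notations;

(c) the maps $n\mapsto[n]_S$ and $[\omega\cdot\gamma+n]_S\mapsto([\omega\cdot\gamma]_S,n)$;

(d) from $[\lambda]_S$ and $0^i$, for a limit $\lambda$, the $i$-th term of a strictly increasing sequence with limit $\lambda$.

We also require $|n|\le|[n]_S|\le|[\beta+n]_S|$.

These are the univalent, feasibly related feasible systems of [CKP07, Remark 4 and Assumption 10]. There are countably many, since a system is determined by a program for its order.

**Definition 2.** Suppose $\xi<o(S)$. An *$(S,\xi)$-counter* is a basic feasible functional $F$ such that, for every $f$, the values $F(f,0^0),F(f,0^1),\dots$ denote ordinals that strictly decrease until they reach $0$ and then remain $0$. The first of these must be $0$ or less than $\xi$. The first $t$ with value $0$ is the *last trial* $\tau(f)$.

An *$(S,\xi)$-learner* is a pair $(H,F)$ with $F$ such a counter and $H$ basic feasible. It *learns* $f$ iff $H(f,0^{\tau(f)})$ is a program for $f$. We write $\mathcal C\in\mathrm{Itr}^S_\xi$ iff one such learner learns all of $\mathcal C$. The *level* of $\mathcal C$ in $S$ is the least $\xi$ of the form $\omega\cdot\alpha$ with $\mathcal C\in\mathrm{Itr}^S_\xi$, if there is one.

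By the proof of [CKP07, Lemma 12], $\mathrm{Itr}^S_\xi$ is the criterion $\mathrm{Itr}_u\mathrm{BffFin}$ of that paper for $u=[\xi]_S$. Successor ordinals add no power [CKP07, Theorem 14].

**Definition 3.** A class $\mathcal C$ is *learnable in time $T$* iff some OTM outputs, for each $f\in\mathcal C$, a program for $f$ within $T(f)$ steps. The *total runtime* of $(H,F)$ is the runtime of the OTM that evaluates $F$ for $t=0,\dots,\tau(f)$ and then evaluates $H$.

Every learner has a *cost polynomial*: a second-order polynomial $\mathbf r$ such that, for all $f$ and $t\le\tau(f)$, this OTM finishes trial $t$ within $\mathbf r(|f|,t+1)$ steps. For $t=\tau(f)$ the evaluation of $H$ is included. The same quantity bounds the lengths of the notation output in trial $t$ and of its finite part.

Applying Cantor normal form twice, write an ordinal as
$$\beta=\sum_i\omega^{\varepsilon_i}\cdot n_i,\qquad \varepsilon_i=\sum_j\omega^{\eta_{ij}}\cdot m_{ij}.$$
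We call the $\eta_{ij}$ the *atoms* of $\beta$. The *norm* $N\beta$ is the largest of the coefficients $n_i,m_{ij}$, with $N0=0$. Note that $N\beta\le N(\omega\cdot\beta)\le N\beta+1$. We have $\beta<\omega^{\omega^k}$ iff all atoms of $\beta$ are less than $k$. For finite $k$, only finitely many such $\beta$ have a given norm. Throughout,
$$\Omega=\omega^{\omega^\omega}=\sup_{k<\omega}\omega^{\omega^k}.$$

## 3 Lengths of Feasible Ordinal Notations

Below any fixed ordinal less than $\Omega$, feasible arithmetic keeps notations short.

**Lemma 4.** Suppose $\xi<\Omega$ and $\xi<o(S)$. Then there is a constant $K$ such that $[\beta]_S\le K+E_4(N\beta)$ for all $\beta<\xi$.

*Proof.* Let $k$ be least with $\xi<\omega^{\omega^k}$. The $k$ ordinals $\omega^{\omega^j}$, $j<k$, are at most $\xi$ and so have notations. Let $\beta<\xi$ and $n=N\beta$. Then $\beta$ is a sum of at most $(n+1)^k$ terms. Each term is a product of at most $kn$ factors $\omega^{\omega^j}$ and one natural number $\le n$.

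Hence $[\beta]_S$ arises from notations of length polynomial in $n$ by polynomially many sums and products. For some constant $e$, each operation takes arguments of length at most $L$, where $L\ge2$, to a result of length at most $L^e$. So $[\beta]_S\le E_3(p(n))$ for a polynomial $p$. For large $n$ this is at most $E_4(n)$, and $K$ covers the finitely many remaining $\beta$. □

Sums and products create no new atoms. A system may therefore introduce its atoms as late as we please.

**Lemma 5 (Delayed Systems).** Let $\theta$ be constructive and let $b_0,b_1,\dots$ be a computable sequence of numbers. There is a system $S$ with $o(S)>\theta$ such that, for each $k$, there is a strictly increasing map
$$\iota_k:\{\beta : |[\beta]_S|\le b_k\}\to\omega^{\omega^k}\qquad\text{with}\qquad N\iota_k(\beta)\le[\beta]_S .$$

*Proof.* Constructive ordinals are computable [Rog67, Chapter 11], so there is a computable well-ordering $\prec$ of $\mathbb N$ of type $\rho>\theta$. Let $\eta_j$ be the position of $j$ in $\prec$.

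Fix a machine that, for $j=0,1,\dots$ in turn, computes $b_j$, tabulates $\prec$ on $\{0,\dots,j\}$, idles for $b_j$ steps, and then gives a signal. Let $s_j$ be the step at which this signal occurs. Then $s_j>b_j$, and the $s_j$ strictly increase. Give the atom $\eta_j$ the name $0^{s_j}$. By simulating the machine for $s$ steps, we can recognize and compare all names of length at most $s$ in time polynomial in $s$.

Code an exponent $\varepsilon_i$ by the tuple listing the names of its atoms and their coefficients. Code $\beta$ by the tuple listing the codes of its exponents and their coefficients. This gives one notation to each ordinal below $\omega^{\omega^\rho}\ge\rho$.

Notations are recognized and compared lexicographically in polynomial time. To compute $\beta+\beta'$ for $\beta'>0$, delete the terms of $\beta$ whose exponents are below the leading exponent of $\beta'$, append $\beta'$, and merge equal exponents. Exponents are added in the same way.

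For products, let $\beta>0$ have leading term $\omega^\varepsilon\cdot n$, and let $0<m<\omega$. Then $\beta\cdot\omega^{\varepsilon'}\cdot m=\omega^{\varepsilon+\varepsilon'}\cdot m$ for $\varepsilon'>0$, and $\beta\cdot m$ results from $\beta$ by replacing $n$ with $nm$. By left distributivity, a product takes linearly many such operations. This proves (a) and (b) of Definition 1.

Condition (c) and the length requirement hold because the finite part is written out at the end of the tuple. For (d), let $\beta_i$ be the largest ordinal below $\lambda$ whose notation is a number $\le i$; it exists because $[0]_S=0$. Output $[\beta_i+i]_S$.

A notation of length at most $b_k$ can mention only the atoms $\eta_0,\dots,\eta_{k-1}$. Let $\iota_k$ replace each of these by its position among them, a number less than $k$. This preserves order and coefficients. Each coefficient is a substring of the notation, and hence is at most the notation as a number. □

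Taking $\prec$ to be the usual order and naming the atom $j$ by $0^{j+1}$, the same verification yields the *standard system* $S_0$. It satisfies $o(S_0)=\Omega$ and $N\beta\le[\beta]_{S_0}$.

## 4 One Hierarchy for All Systems

All our learners use the following counter. At a limit ordinal, it descends to the largest smaller multiple of $\omega$ that a search through short notations reveals.

**Definition 6 (Greedy Counter).** Fix $S$, an ordinal $\alpha$ with $\omega\cdot\alpha<o(S)$, a constant $K$ and a basic feasible functional $w$. Put
$$\mu(f,t)=K+t+\max_{x\le K+t}|f(x)|.$$
Given $f$, let $\gamma_0=\alpha$ and $t_0=0$. As long as $\gamma_{i-1}>0$, define *round $i$* by
$$\gamma_i=\max\{\gamma<\gamma_{i-1} : \gamma=0\text{ or }[\omega\cdot\gamma]_S\le\mu(f,t_{i-1})\},\qquad t_i=t_{i-1}+w(f,0^{t_{i-1}})+1.$$
Let $R$ be the number of rounds. Put $G(f,0^t)=[\omega\cdot\gamma_i+(t_i-t)]_S$ for the least $i\in\{1,\dots,R\}$ with $t\le t_i$. If there is no such $i$, put $G(f,0^t)=[0]_S$.

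**Lemma 7.** $G$ is an $(S,\omega\cdot\alpha)$-counter with last trial $t_R$. Suppose $\alpha>\delta_1>\dots>\delta_m$, and $[\omega\cdot\delta_i]_S\le\mu(f,t_{i-1})$ whenever $1\le i\le\min(m,R+1)$. Then $R\ge m$.

*Proof.* The values of $G$ decrease and first reach $0$ at $t_R$. To compute $G(f,0^t)$, replay the at most $t+1$ rounds that have begun. Each round calls $w$ on a tally of length at most $t$, and applies the operations of $S$ to the numbers up to $\mu(f,t)$. Since $\mu(f,t)\le K+t+|f|(K+t+1)$, the functional $G$ is basic feasible.

Put $\delta_0=\alpha$. Suppose $1\le i\le m$, $i-1\le R$ and $\gamma_{i-1}\ge\delta_{i-1}$. Then $\gamma_{i-1}>\delta_i$, so round $i$ exists and $\delta_i$ is a candidate for $\gamma_i$. Hence $i\le R$ and $\gamma_i\ge\delta_i$. The claim follows by induction. □

Call $\pi:\alpha\to\mathbb N$ a *padding for $\alpha$* iff, for every system $S$ with $\omega\cdot\alpha<o(S)$, there is a $K$ such that
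$$[\omega\cdot\delta]_S\le K+\pi(\delta)\quad\text{for all }\delta<\alpha. \tag{1}$$
We fix a padding for each constructive $\alpha$. For finite $\alpha$ take $\pi=0$. For infinite $\alpha<\Omega$ take $\pi(\delta)=E_4(N\delta+1)$, which works by Lemma 4. Otherwise, list the ordinals below $\alpha$ and list the systems in question. At the $j$-th ordinal $\delta$, let $\pi(\delta)$ be the maximum of $[\omega\cdot\delta]_S$ over the first $j$ systems. This last padding need not be computable.

**Definition 8.** A *chain* is a function $f$ that is nonzero exactly at finitely many points $0=x_0<\dots<x_m$, such that

(a) for $i<m$, $f(x_i)$ is even and $x_{i+1}\le f(x_i)$;

(b) $f(x_m)$ is odd and $x_m\le|f(x_m)|$.

$\mathcal C_\alpha$ is the class of chains for which there are $\alpha>\delta_1>\dots>\delta_m$ with $\pi(\delta_i)\le|f(x_{i-1})|$ for $1\le i\le m$.

Each even value tells how far to search for the next point. The odd value is long enough to pay for the whole search.

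**Theorem 9.** Let $\alpha$ be constructive and let $S$ be any system.

(a) If $\omega\cdot\alpha<o(S)$, then $\mathcal C_\alpha$ has an $(S,\omega\cdot\alpha)$-learner whose total runtime on $f\in\mathcal C_\alpha$ is polynomial in $\|f\|$.

(b) If $\beta<\alpha$ and $\omega\cdot\beta<o(S)$, then $\mathcal C_\alpha\notin\mathrm{Itr}^S_{\omega\cdot\beta}$.

(c) If $\alpha<\Omega$, then $\mathcal C_\alpha$ is r.e.

*Proof.* (a) Take the greedy counter with $K$ from (1) and $w(f,0^t)=\max_{x\le t}f(x)$. Let $F$ agree with it, except that $F$ outputs $[0]_S$ whenever $f(x)$ is odd for some $x\le t$. Using s-m-n, let $H(f,0^t)$ be a program for the function that agrees with $f$ up to $t$ and is $0$ afterwards.

Let $f\in\mathcal C_\alpha$. By induction, $t_i\ge x_i$ for $i\le\min(m,R)$, because $t_{i-1}\ge x_{i-1}$ implies $t_i>f(x_{i-1})\ge x_i$. Therefore
$$\mu(f,t_{i-1})\ge K+|f(x_{i-1})|\ge[\omega\cdot\delta_i]_S\qquad(1\le i\le\min(m,R+1)).$$
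Lemma 7 gives $R\ge m$, and so $t_R\ge x_m$. Thus the last trial of $F$ is $x_m$, where $H$ is correct. Both $x_m$ and all values of $|f|$ are at most $\|f\|$. Hence the cost $\mathbf r(|f|,x_m+1)$ is polynomial in $\|f\|$.

(b) Let an $(S,\omega\cdot\beta)$-learner with cost polynomial $\mathbf r$ be given. We construct two members of $\mathcal C_\alpha$ on which it gives the same answer. Start with $f_{-1}=0$, $x_0=T_0=0$ and $\delta_1=\beta$. At the start of stage $i$ the following invariant holds:

> For every $v$, the counter on $f_{i-1}[x_i\mapsto v]$ at trial $T_i$ is $0$ or less than $\omega\cdot\delta_{i+1}$.

At stage $i$, choose $y_i\ge\max(2,\pi(\delta_{i+1}))$ so large that $f_i=f_{i-1}[x_i\mapsto2^{y_i}]$ satisfies
$$\mathbf r(|f_i|,T_i+1)+x_i<2^{y_i}. \tag{2}$$
This is possible because the left side is bounded by a polynomial in $y_i$. Run the learner on $f_i$ through trial $T_i$, or until it halts if that happens earlier. By (2), some $x_{i+1}$ with $x_i<x_{i+1}\le2^{y_i}$ is not queried.

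*Case 1: the counter has reached $0$.* Put $y=2^{y_i}$. The learner gives the same answer on the two functions $f_i[x_{i+1}\mapsto2^y\pm1]$. Their last values are odd and have length $y\ge x_{i+1}$. Both lie in $\mathcal C_\alpha$, as witnessed by $\delta_1,\dots,\delta_{i+1}$, and we are done.

*Case 2: the counter at trial $T_i$ is positive.* Write it as $\omega\cdot\delta_{i+2}+\nu$ with $\nu$ finite. By the invariant, $\delta_{i+2}<\delta_{i+1}$. Put $T_{i+1}=T_i+\nu+1$. Changing $f_i$ at $x_{i+1}$ does not affect trial $T_i$, so the invariant holds for stage $i+1$.

Since the $\delta_i$ decrease, Case 1 eventually occurs.

(c) Enumerate chains together with sequences of normal forms $\delta_1,\dots,\delta_m$. The conditions of Definition 8 are decidable for these. □

## 5 Runtime for Finitely Many Limit Ordinal Jumps

Let $Q[g]$ be the set of terms built from positive integers by $+$, $\cdot$, $g(\cdot)$ and $2^{(\cdot)}$. These are the exponential polynomials of [CKP07, Definition 18], without the constant $0$. That paper measures a term by its nesting of exponentials. The number of jumps depends on a measure that counts $g$ as well.

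**Definition 10 (Height).** A term without $g$ has height $0$. For terms containing $g$,
$$\mathrm{ht}(\mathbf p+\mathbf p')=\mathrm{ht}(\mathbf p\cdot\mathbf p')=\max(\mathrm{ht}\,\mathbf p,\mathrm{ht}\,\mathbf p'),\qquad \mathrm{ht}\,g(\mathbf p)=\mathrm{ht}\,\mathbf p+1,\qquad \mathrm{ht}\,2^{\mathbf p}=\mathrm{ht}\,\mathbf p+1.$$

For second-order polynomials this is the usual depth. Let $\mathcal P_n$ be the class of chains with $m\le n$ and
$$|f(x_{i+1})|\le2^{|f(x_i)|}\quad\text{for all }i<m.$$
It is an r.e. subclass of $\mathcal C_n$.

**Theorem 11 (Jumps and Height).** Let $\mathbf q\in Q[g]$ have height $n+1$, and let $o(S)>\omega$.

(a) Every class learnable in time polynomial in $\mathbf q(|f|)$ belongs to $\mathrm{Itr}^S_{\omega\cdot n}$.

(b) $\mathcal P_n$ has an $(S,\omega\cdot n)$-learner whose total runtime on $f\in\mathcal P_n$ is polynomial in $\mathbf q(|f|)$.

(c) If $n>0$, then $\mathcal P_n\notin\mathrm{Itr}^S_{\omega\cdot(n-1)}$.

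*Proof.* (a) A polynomial in $\mathbf q$ is bounded by a term of the same height. So assume that an OTM $M$ learns the class in time $\mathbf q(|f|)$. Let $p\ge2$ bound both the number of symbols of $\mathbf q$ and the values of its subterms of height $0$. Put
$$v_0=p+|f|(p),\qquad v_{i+1}=2^{v_i^p}+|f|(v_i^p).$$

*Claim: Each subterm of height at most $i+1$ has value at most $v_i^p$.*

Such a subterm is built by $+$ and $\cdot$ from at most $p$ pieces. Each piece has height $0$, or is $g(\mathbf p)$ with $\mathrm{ht}\,\mathbf p\le i$, or is $2^{\mathbf p}$ with $0<\mathrm{ht}\,\mathbf p\le i$. Each piece has value at most $v_i$: for $i=0$ by the choice of $p$, and for $i>0$ by induction. As $v_i\ge2$, the claim follows.

Take the greedy counter with $\alpha=n$ and $w(f,0^t)=2^{\mu(f,t)^p+1}$. Choose $K\ge2^{p+1}$ with $K\ge[\omega\cdot j]_S$ for all $j<n$. Then $R=n$ and $\mu(f,t_0)\ge v_0$. If $i<n$ and $\mu(f,t_i)\ge v_i$, then $t_{i+1}\ge2^{v_i^p+1}$, and so $\mu(f,t_{i+1})\ge v_{i+1}$. By the claim, $\mu(f,t_n)^p\ge\mathbf q(|f|)$.

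Let $H(f,0^t)$ simulate $M$ for $\mu(f,t)^p$ instructions and return its output, or $0$ if there is none. Each simulated query costs at most $|f|(\mu(f,t)^p)$, so $H$ is basic feasible. On members of the class, the simulation in the last trial is complete.

(b) By Theorem 9(a), it suffices to show $\|f\|\le\mathbf q(|f|)$ for $f\in\mathcal P_n$. Put
$$\lambda_j=\max\{|f(x_i)| : i\le\min(j,m)\},$$
so that $\lambda_n=\|f\|$. We show by structural induction that each term of height $j+1$ has value at least $\lambda_j$.

All terms have positive values, so sums and products are at least as large as their operands. If $\mathrm{ht}\,\mathbf p=0$, then $g(\mathbf p)$ has value at least $|f|(1)\ge\lambda_0$. Now let $\mathrm{ht}\,\mathbf p=j>0$, so that $\mathbf p$ has value at least $\lambda_{j-1}$. By Definition 8(a), $|x_i|\le\lambda_{j-1}$ for all $i\le\min(j,m)$. Hence $g(\mathbf p)$ has value at least $\lambda_j$. Finally, $2^{\mathbf p}$ has value at least $2^{\lambda_{j-1}}$, which is at least $\lambda_j$ by the definition of $\mathcal P_n$.

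(c) Use the construction from Theorem 9(b) with $\alpha=n$ and $\beta=n-1$. It has at most $n$ stages. This time we prescribe $y_i=E_i(y_0)$, so that the two resulting functions lie in $\mathcal P_n$. It remains to show that (2) holds at every stage if $y_0$ is large.

Put $z_i=y_i+T_i+1$. We have $x_i\le y_i$, and all values of $|f_i|$ are at most $y_i$. So there is a constant $e\ge1$, depending only on $\mathbf r$, with $\mathbf r(|f_i|,T_i+1)\le z_i^e$. The left side of (2) is then at most $z_i^e+z_i$. In Case 2 we have $|\nu|\le z_i^e$, whence
$$z_{i+1}\le2^{z_i}+z_i+2^{z_i^e+1}\le4\cdot2^{z_i^e},\qquad z_{i+1}^e+z_{i+1}\le2^{3e\,z_i^e}.$$
Now $z_0=y_0+1$, and $c\cdot E_i(u)\le E_i(cu)$ for positive integers $c,u$. By induction there are constants $C_i$, independent of $y_0\ge2$, with
$$z_i^e+z_i\le E_i(y_0^{C_i}).$$
The right side of (2) is $E_i(2^{y_0})$. It therefore suffices to take $y_0$ with $y_0^{C_i}<2^{y_0}$ for all $i<n$. □

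**Corollary 12.** Let $o(S)>\omega$. The levels in $S$ of the classes learnable in second-order polynomial time are exactly the ordinals $\omega\cdot n$, $n\in\mathbb N$. A class of level at least $\omega^2$ is not learnable in time $\mathbf q(|f|)$ for any $\mathbf q\in Q[g]$.

*Proof.* Apply Theorem 11(b,c) to $g(g(\cdots g(1)\cdots))$, with $n+1$ occurrences of $g$. The remaining assertions follow from Theorem 11(a). □

## 6 Runtime from $\omega^2$ On

We first extend the exponential polynomials into the transfinite.

**Definition 13.** For a function $f$, put $h_f(y)=2^{y+|f|(y)}$, $a_0=1$ and $a_{i+1}=h_f(a_i)$. Let $\alpha<\Omega$ and $c\in\mathbb N$. A sequence $\alpha>\beta_0>\dots>\beta_{\ell-1}$ is *$c$-controlled* iff $N\beta_i\le a_{c+i}$ for all $i<\ell$. With $\ell$ the greatest length of such a sequence, put
$$B_{\alpha,c}(f)=a_{c+\ell}.$$
We abbreviate $B_{\omega^{\omega^k},k}$ by $B_k$. A class is learnable in *multiply recursive time* iff it is learnable in time $B_k$ for some $k$.

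A longest sequence is obtained by always choosing the largest of the finitely many admissible ordinals. Thus $B_{\alpha,c}(f)$ is finite and computable from $\alpha$, $c$ and $f$. It depends on $f$ only through $|f|$, and is nondecreasing in $\alpha$, $c$ and $|f|$. We write $B_{\alpha,c}(n)$ and $B_k(n)$ for the values when $|f|(y)=y+n$.

These bounds form a standard scale. By the length function theorem [Sch14, Theorem 3.3], $B_k(f)$ is, for $k\ge1$, the Hardy iterate $h_f^{\omega^{\omega^k}}(a_k)$. Accordingly, each $n\mapsto B_k(n)$ has a multiply recursive bound, and each multiply recursive function is eventually bounded by one of them [LW70; Sch16, Sections 2.2 and 4.1]. The proofs below use only Definition 13.

We have $a_i\ge i+1$. If $u,v\le a_i$, then $u+v$, $uv$, $|f|(u)$ and $2^u$ are at most $a_{i+1}$. Hence, for every term $\mathbf p(g,y)$ built from constants and $y$ by these four operations, there is a $d$ with
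$$\mathbf p(|f|,a_i)\le a_{i+d}\quad\text{for all }f\text{ and }i. \tag{3}$$
We also recall that, for a positive integer $d$, the ordinal $d\cdot\beta$ results from $\beta$ by multiplying its finite part by $d$.

Call a class $\mathcal C$ *$(\alpha,c)$-separated* iff any distinct $f,f'\in\mathcal C$ differ at some $x$ with $|x|\le B_{\alpha,c}(f)$.

**Lemma 14.** For all $\alpha<\Omega$ and $c$ there is a $j<\omega$ such that, for $\xi=\omega\cdot(\alpha+j)$ and every system $S$ with $\xi<o(S)$:

(a) some $(S,\xi)$-counter has $\tau(f)\ge2^{B_{\alpha,c}(f)+1}$ for all $f$;

(b) every $(\alpha,c)$-separated r.e. class belongs to $\mathrm{Itr}^S_\xi$.

*Proof.* (a) Put $J=2c+10$, and define $j$ by $\alpha+j=2\cdot\alpha+J$. By Lemma 4, choose $K$ such that
$$[\omega\cdot\delta]_S\le K+E_4(N\delta+1)\quad\text{for all }\delta<\alpha+j.$$
Enlarge $K$ so that it also bounds $[\omega\cdot(2\cdot\alpha+i)]_S$ for $i<J$.

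Take the greedy counter for $\alpha+j$ with $w(f,0^t)=2^{\mu(f,t)+1}$, and write $\mu_i=\mu(f,t_i)$. Then $\mu_0\ge K+1$ and, for $i<R$,
$$\mu_{i+1}\ge K+2^{\mu_i+1}+|f|(\mu_i).$$
Two applications give $\mu_{i+2}\ge K+h_f(\mu_i)$. Hence $\mu_{2i}\ge K+a_i$ whenever $2i\le R$.

Let $\beta_0>\dots>\beta_{\ell-1}$ be a longest $c$-controlled sequence below $\alpha$. We apply Lemma 7 to the decreasing sequence
$$2\cdot\alpha+(J-1),\ \dots,\ 2\cdot\alpha,\ \ 2\cdot\beta_0+1,\ 2\cdot\beta_0,\ \dots,\ 2\cdot\beta_{\ell-1}+1,\ 2\cdot\beta_{\ell-1}.$$
The first $J$ terms satisfy its hypothesis by the choice of $K$. A term $\delta$ in position $J+2i+1$ or $J+2i+2$ has $N\delta+1\le2a_{c+i}+2\le a_{c+i+1}$. So, if $J+2i\le R$,
$$[\omega\cdot\delta]_S\le K+a_{c+i+5}\le\mu_{J+2i}.$$
As the $\mu_i$ increase, these terms satisfy the hypothesis too. Therefore $R\ge J+2\ell$, and
$$t_R\ge2^{\mu_{R-1}+1}\ge2^{a_{c+\ell}+1}.$$

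(b) Use this counter. By s-m-n, let $H(f,0^t)$ be a program that finds the first function in the enumeration agreeing with the table $f(0),\dots,f(t)$, and then computes that function. In the last trial, the table covers all $x$ with $|x|\le B_{\alpha,c}(f)$. So, for $f$ in the class, the function found is $f$. □

**Theorem 15 (Learning Time – Characterization).** For $\alpha<\Omega$ and any class $\mathcal C$, the following are equivalent.

(a) $\mathcal C$ is learnable in time $B_{\alpha,c}$ for some $c$.

(b) There is a $j<\omega$ such that $\mathcal C\in\mathrm{Itr}^S_{\omega\cdot(\alpha+j)}$ for every system $S$ with a notation for $\omega\cdot(\alpha+j)$.

(c) There is a $j<\omega$ such that $\mathcal C\in\mathrm{Itr}^{S_0}_{\omega\cdot(\alpha+j)}$.

*Proof.* To show (a) ⇒ (b), use the counter of Lemma 14(a), and let $H(f,0^t)$ simulate the given OTM for $t$ instructions. The implication (b) ⇒ (c) is immediate.

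To show (c) ⇒ (a), take a learner as in (c), with cost polynomial $\mathbf r$. By (3), fix $d\ge1$ such that
$$a_i+2^{\mathbf r(|f|,a_i)+1}\le a_{i+d}\quad\text{for all }f\text{ and }i.$$
Given $f$, put $T_0=0$. While the counter at trial $T_i$ is positive, write it as $\omega\cdot\gamma_i+\nu_i$ and put $T_{i+1}=T_i+\nu_i+1$. This yields $\alpha+j>\gamma_0>\dots>\gamma_{m-1}$ with $\tau(f)\le T_m$.

In $S_0$, both $\nu_i$ and $N\gamma_i$ are less than $2^{\mathbf r(|f|,T_i+1)+1}$. By induction, $T_i+1\le a_{di}$ and $N\gamma_i\le a_{d(i+1)}$. The total runtime is thus at most $a_{d(m+1)}$.

Replace each $\gamma_i$ by the block $d\cdot\gamma_i+(d-1),\dots,d\cdot\gamma_i$. The result is a decreasing sequence of length $dm$ below $d\cdot(\alpha+j)=\alpha+j'$, where $j'$ is a finite constant. Counting from $0$, its $s$-th term has norm at most $d\,a_{s+d}+d$. By (3), this is at most $a_{s+d'}$ for a constant $d'\ge d$.

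Delete the first $j'$ terms, or all terms if there are fewer. What remains is a $c$-controlled sequence below $\alpha$, for $c=d'+j'$. Hence $B_{\alpha,c}(f)\ge a_{dm+d'}$, which bounds the total runtime. □

Thus, for a limit $\lambda<\Omega$, each class $\mathcal C_{\lambda+n}$ is learnable in time $B_{\lambda,c}$ for some $c$. On the other hand, no class that has level at least $\omega\cdot\lambda$ in some system is learnable in time $B_{\alpha,c}$ with $\alpha<\lambda$.

The next theorem gives a lower bound that holds on every target of a class, as does [CKP07, Theorem 21].

**Theorem 16 (Learning Time – Lower Bound).** For all $\alpha<\Omega$ and $c$ there are an r.e. class $\mathcal D$ and a $j<\omega$ such that:

(a) $\mathcal D\in\mathrm{Itr}^S_{\omega\cdot(\alpha+j)}$ for every system $S$ with a notation for $\omega\cdot(\alpha+j)$;

(b) for each $n\ge1$, some $f\in\mathcal D$ has $|f(x)|=|x|+n$ for all $x$;

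(c) every OTM learning $\mathcal D$ takes at least $B_{\alpha,c}(f)$ steps on every $f\in\mathcal D$.

*Proof.* For $n\ge1$ let $f_n(x)=2^{|x|+n}$. Obtain $f'_n$ from $f_n$ by adding $1$ to the value at $2^{B_{\alpha,c}(n)}$. Let $\mathcal D$ consist of all $f_n$ and $f'_n$. It is r.e. and satisfies (b).

Both $f_n$ and $f'_n$ have length function $y\mapsto y+n$, and they differ at a point of length $B_{\alpha,c}(n)$. Functions with different $n$ differ at $0$. So $\mathcal D$ is $(\alpha,c)$-separated, and Lemma 14(b) gives (a). On either of $f_n,f'_n$, a correct learner must write down the one query at which they differ. This gives (c). □

In particular, in every system with $o(S)\ge\Omega$, each bound $B_k(n)$ is exceeded by the learning time of some class in the hierarchy. We now show that larger ordinals force no more than this.

**Lemma 17.** Let $S$ be obtained from Lemma 5 for the sequence $(b_k)$. For every learner in $S$, at any level, there is a $d$ such that, for all $k\ge d$ and all $f$ with $B_k(f)\le b_k$, the total runtime on $f$ is at most $B_k(f)$.

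*Proof.* Let $\mathbf r$ be a cost polynomial of the learner. By (3) and $t+1\le a_t$, choose $d$ such that $2^{\mathbf r(|f|,t+1)+1}\le a_{t+d}$ for all $f$ and $t$. Let $k\ge d$ and $B_k(f)=a_{k+\ell}\le b_k$.

Suppose $\tau(f)\ge\ell$. For $t\le\ell$, the notation output in trial $t$ and its length are both at most $a_{k+t}\le b_k$. Applying $\iota_k$ to these counter values gives a $k$-controlled sequence of length $\ell+1$ below $\omega^{\omega^k}$. This contradicts the maximality of $\ell$. Hence $\tau(f)<\ell$, and the total runtime is at most $a_{\tau(f)+d}\le a_{k+\ell}$. □

**Theorem 18 (Optimality of the Lower Bound).** Let $\theta$ be constructive, and let $\kappa:\mathbb N\to\mathbb N$ be computable, nondecreasing and unbounded. There is a system $S$ with $o(S)>\theta$ in which every learner, at any level, has the following property. For all sufficiently large $n$, its total runtime is at most $B_{\kappa(n)}(n)$ on every $f$ that satisfies $|f(x)|\le|x|+n$ for all $x$.

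For bounded $\kappa$, no system with $o(S)\ge\Omega$ has this property.

*Proof.* Let $n_k$ be least with $\kappa(n_k)>k$, and apply Lemma 5 with $b_k=B_k(n_k)$. Given $n$ and $f$ as stated, put $k=\kappa(n)$. Then $n<n_k$, so $B_k(f)\le B_k(n)\le b_k$. For large $n$, $k$ exceeds the constant of Lemma 17, which gives the bound.

If $\kappa$ is bounded by $k$, apply Theorem 16 to $B_{k+1}$, noting that $B_{k+1}(n)>B_k(n)$. □

For r.e. classes we obtain a characterization with no restriction on the growth of the targets.

**Theorem 19.** For an r.e. class $\mathcal C$, the following are equivalent.

(a) $\mathcal C$ is learnable in multiply recursive time.

(b) There is a $\xi<\Omega$ such that $\mathcal C\in\mathrm{Itr}^S_\xi$ for every system $S$ with $\xi<o(S)$.

(c) There is a constructive $\theta$ such that every system $S$ with $o(S)>\theta$ has some $\xi<o(S)$ with $\mathcal C\in\mathrm{Itr}^S_\xi$.

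*Proof.* Each $B_{\alpha,c}$ is bounded by some $B_k$, so Theorem 15 gives (a) ⇔ (b). Clearly (b) implies (c).

Suppose (b) fails, and let $\theta$ be constructive. By Lemma 14(b), $\mathcal C$ is not $(\omega^{\omega^k},k)$-separated for any $k$. So for each $k$ there are distinct $f_k,f'_k\in\mathcal C$ that agree on all $x$ with $|x|\le B_k(f_k)$. Since $\mathcal C$ is r.e., such a pair can be found effectively: search through pairs of indices together with a point of disagreement, and test the agreement condition. Thus $b_k=B_k(f_k)$ is a computable sequence.

Let $S$ be given by Lemma 5 for $\theta$ and $(b_k)$, and consider any learner in $S$. By Lemma 17, for large $k$ it halts on $f_k$ within $B_k(f_k)$ steps. All its queries then have length at most $B_k(f_k)$. So it gives the same answer on $f_k$ and $f'_k$, and does not learn $\mathcal C$. Hence (c) fails. □

**Corollary 20.** Let $\alpha$ be constructive. There is a class whose level is $\omega\cdot\alpha$ in every system with a notation for $\omega\cdot\alpha$. There is an r.e. such class iff $\alpha<\omega^{\omega^\omega}$.

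*Proof.* Theorem 9 provides the classes. Suppose $\alpha\ge\Omega$ and some r.e. class has this property. It satisfies Theorem 19(c) with $\theta=\omega\cdot\alpha$. By Theorem 19(b), its level is below $\Omega$ in every system with a notation for $\omega\cdot\alpha$. Such systems exist by Lemma 5, which gives a contradiction. □

## 7 Conclusions and Future Work

The cost of feasible iteration changes at two ordinals. Below $\omega^2$, every additional jump increases learning power even for learners that run in polynomial total time on their targets. From $\omega^2$ on, every new class lies beyond the exponential polynomials. The lower bounds common to all systems then grow through the multiply recursive functions and, in the sense of Theorems 18 and 19, stop at $\omega^{\omega^\omega}$.

The second threshold comes from the requirement that sums and products be feasible: these operations preserve atoms, and the ordinals over $k$ given atoms have order type $\omega^{\omega^k}$. It would be interesting to determine the threshold for other collections of feasible ordinal operations. Also, Theorem 15 matches time and level only up to finitely many jumps. We do not know a transfinite notion of height that would make it as exact as Theorem 11.
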